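\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dxt}{\,\dd x\dd t}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large Sharp H\"older regularity of the diffusion coefficient for null controllability of one-dimensional stochastic semilinear complex Ginzburg-Landau equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider forward and backward stochastic complex Ginzburg-Landau equations on an interval, with nonzero dispersion and a control region that is not dense. The diffusion coefficient is real, adapted, uniformly positive and bounded, and is $\alpha$-H\"older in time and $\beta$-H\"older in space, uniformly in the sample point. We prove that global null controllability holds for all such coefficients and all globally Lipschitz nonlinearities vanishing at zero if and only if either $\beta=1$, or $\alpha\ge1/3$ and $\beta\ge1/4$. Necessity follows from two constructions of solutions with compact support in space, for linear equations with a bounded complex potential. Sufficiency, including the endpoints, follows from a Carleman estimate whose weight is built from the coefficient.
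\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Ginzburg-Landau equations, H\"older coefficients, unique continuation, Carleman estimate}

\section{Introduction and Main Results}

The complex Ginzburg-Landau equation describes the amplitude of waves in a medium where diffusion and dispersion act together (see \cite{AK}). Zhang, Gao and Yuan \cite{ZGY} proved global null controllability for its forward and backward stochastic versions with Lipschitz nonlinearities. Their principal coefficients are of class $C^1$ in time with values in $W^{2,\infty}$. A random medium is often much rougher than this. In this paper we determine, in one space dimension and on the H\"older scale, exactly how far that assumption can be weakened.

Let $G=(0,1)$, $T>0$, $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\{0,1\}$. Let $G_0\subset G$ be a nonempty open set with characteristic function $\chi_{G_0}$. Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ be a complete probability space with the augmented natural filtration of a one-dimensional Brownian motion $B$. By ``adapted'' we mean progressively measurable, and the subscript $\mathbb F$ indicates spaces of adapted processes. Functions are complex-valued unless stated otherwise.

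For $a>0$ and $b\in\RR$, consider the forward system
\begin{equation}\label{fw}
\left\{\begin{aligned}
&\dd y-(a+\ii b)(cy_x)_x\dd t=[f(\omega,t,x,y)+\chi_{G_0}h]\dd t+[g(\omega,t,x,y)+H]\dd B &&\text{in }Q,\\
&y=0\ \text{on }\Sigma,\qquad y(0)=y_0\ \text{in }G,
\end{aligned}\right.
\end{equation}
with controls $(h,H)$, and the backward system
\begin{equation}\label{bw}
\left\{\begin{aligned}
&\dd y+(a-\ii b)(cy_x)_x\dd t=[\Upsilon(\omega,t,x,y,Y)+\chi_{G_0}h]\dd t+Y\dd B &&\text{in }Q,\\
&y=0\ \text{on }\Sigma,\qquad y(T)=y_T\ \text{in }G,
\end{aligned}\right.
\end{equation}
with control $h$. Given $\alpha,\beta\in[0,1]$, we use the following assumptions.

\medskip\noindent
$\bf(H_1).$ The function $c=c(\omega,t,x)$ is real and adapted. There is a deterministic constant $K\ge1$ such that, for all values of the variables,
\[
K^{-1}\le c\le K,\qquad |c(t,x)-c(t',x)|\le K|t-t'|^\alpha,\qquad |c(t,x)-c(t,x')|\le K|x-x'|^\beta .
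\]
$\bf(H_2).$ The functions $f,g,\Upsilon$ are measurable and adapted. They are Lipschitz in the complex variables $y$ and $Y$, uniformly in $(\omega,t,x)$, and vanish when these variables vanish.

\medskip
We write $\CC^{\alpha,\beta}$ for the class defined by $(H_1)$. An exponent $0$ imposes no continuity in the corresponding variable.

\begin{remark}
The principal parts are coercive. Hence, for controls in $L^2_{\mathbb F}(0,T;L^2(G))$ and data $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(G))$, $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$, the variational theory gives unique solutions with
\[
y\in\mathcal H_T:=L^2_{\mathbb F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathbb F}(0,T;H^1_0(G)),\qquad Y\in L^2_{\mathbb F}(0,T;L^2(G)).
\]
\end{remark}

We call (\ref{fw}) (resp.\ (\ref{bw})) {\it globally null controllable} if every such datum admits such controls with $y(T)=0$ (resp.\ $y(0)=0$) almost surely.

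For regular coefficients, null controllability of Ginzburg-Landau equations was obtained in \cite{Fu,RZ} in the deterministic case, in \cite{FL} in the linear stochastic case, and in \cite{ZGY} in the semilinear stochastic case. The stochastic heat equation was treated in \cite{TZ,HLP}. These works use Carleman estimates of the type introduced in \cite{FI}. Huang and Liu \cite{HL} recently showed that null controllability can fail when the control $H$ is removed. In our examples it fails although $H$ acts everywhere.

For rough coefficients, the published results known to us concern real principal parts. In dimension one, time-independent coefficients of bounded variation were treated in \cite{FZ}, and in \cite{LR} with semilinear terms. Alessandrini and Escauriaza \cite{AE} allowed bounded measurable coefficients in linear equations all of whose coefficients are independent of time. In any dimension, Koch and Tataru \cite{KT} proved unique continuation for coefficients that are both Lipschitz in space and $1/3$-H\"older in time. For elliptic equations with a scalar conductivity, strong unique continuation at the H\"older exponent $1/2$ is proved in \cite{Cond}. The classical counterexamples with H\"older coefficients \cite{Pl,Mi,Fi} use anisotropic matrices in two or more space dimensions, so they do not apply on an interval.

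Our main result is the following classification.

\begin{theorem}\label{main}
Let $b\ne0$, $G\setminus\overline{G_0}\ne\emptyset$, $T>0$ and $\alpha,\beta\in[0,1]$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] System $(\ref{fw})$ is globally null controllable for all $c\in\CC^{\alpha,\beta}$ and all $f,g$ as in $(H_2)$.
\item[\rm(b)] System $(\ref{bw})$ is globally null controllable for all $c\in\CC^{\alpha,\beta}$ and all $\Upsilon$ as in $(H_2)$.
\item[\rm(c)] Either $\beta=1$, or $\alpha\ge1/3$ and $\beta\ge1/4$.
\end{itemize}
\end{theorem}

It is a consequence of the next two theorems.

\begin{theorem}\label{ex}
Let $\kappa\in\mathbb C$ with $\re\kappa>0$ and $\im\kappa\ne0$. Let $J$ be a nonempty bounded open interval and let $0<\varepsilon<1$. There exist functions $c,V,u$ on $\RR^2$ such that
\begin{equation}\label{exeq}
u_t-\kappa(cu_x)_x=Vu\quad\text{in }\mathcal D'(\RR^2),
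\end{equation}
where $c$ is real with $|c-1|\le\varepsilon$, $V$ is bounded, $u\in C^1(\RR^2)$ is supported in $\RR\times J$, and $u(t,\cdot)\not\equiv0$ for every $t$. Moreover, one can arrange either of the following.
\begin{itemize}
\item[\rm(i)] $c$ is independent of $t$ and $\beta$-H\"older for every $\beta<1/4$, and $V\in C^\infty(\RR^2)$.
\item[\rm(ii)] $c$ is uniformly $\alpha$-H\"older in $t$ and $\beta$-H\"older in $x$ for every $\alpha<1/3$ and $\beta<1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{pos}
Let $b\in\RR$, $T>0$ and $c\in\CC^{1/3,1/4}\cup\CC^{0,1}$, and assume $(H_2)$. Then $(\ref{fw})$ and $(\ref{bw})$ are globally null controllable.
\end{theorem}

The examples rest on one effect of dispersion. For $c=1$ there are two time-periodic modes with each rate of spatial decay. When $b=0$ they are complex conjugates, so a real perturbation of $c$ changes their moduli equally. When $b\ne0$ it can change them by different amounts. We use this to pass infinitely often, within a bounded interval, to a faster decaying mode. The scheme of exchanging modes is due to Pli\'s \cite{Pl}. The correction of errors on the curve where two modes have equal modulus comes from the constructions of Cohen and H\"ormander \cite[Section 13.6]{Ho}. What is new is the two ways of making the exchange with a single real coefficient in one dimension.

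For Theorem \ref{pos}, we prove a Carleman estimate for a frozen coefficient by an approximate Riccati factorization, and sum it over small rectangles. Localization to scales fixed by the convexity of the weight is as in \cite{KT}. Here the weight must be convex in the coordinate $\int_0^xc^{-1/2}$, which is rough in time, so we construct it by an iteration over time scales. We then obtain adapted controls by projection, following L\"u and Wang \cite{LW}, and conclude by a contraction argument, as in \cite{HLP,ZGY}.

\begin{remark}
The systems that violate {\rm(a)} and {\rm(b)} are linear, with deterministic coefficients. They are not even approximately null controllable, however large $T$ is, as soon as $G_0$ misses $J$. The potentials are complex and depend on time. Both constructions need $b\ne0$, and we claim no necessity when $b=0$. In particular, we do not decide whether the time exponent in \cite{KT} is optimal.
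\end{remark}

\begin{remark}
The examples extend to $\RR^n$ with scalar coefficients. Take $\overline J\subset(0,\infty)$ and $\varrho=|x|^n/n$. Then $u(t,\varrho)$ is supported in a spherical shell and solves the equation with potential $V(t,\varrho)$ and a diffusion coefficient equal to $|x|^{2-2n}c(t,\varrho)$ near that shell. Theorem \ref{pos} is proved only for $n=1$. It also uses bounds that are uniform in $\omega$, whereas the regularity assumption of \cite{ZGY} is written with an $L^2(\Omega)$ norm.
\end{remark}

Section 2 contains the examples and the necessity part of Theorem \ref{main}. Section 3 contains the Carleman estimate and the sufficiency part.

\section{Lack of controllability below the critical exponents}

\subsection{Transitions between two modes}

Fix $\kappa$ as in Theorem \ref{ex} and put $P_cu=u_t-\kappa(cu_x)_x$. The equation $\re[\kappa(1+\ii\eta)^2]=0$ has two real roots $\eta_1,\eta_2$, with product $-1$ and sum $-2\im\kappa/\re\kappa\ne0$. We number them so that $\zeta_j=1+\ii\eta_j$ satisfy
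\begin{equation}\label{zeta}
\re\zeta_j=1,\qquad \kappa\zeta_j^2\in\ii\RR,\qquad |\zeta_1|>|\zeta_2|.
\end{equation}
The modes $E_j^\lambda=\exp(\kappa\lambda^2\zeta_j^2t-\lambda\zeta_jx)$ satisfy $P_1E_j^\lambda=0$ and $|E_j^\lambda|=e^{-\lambda x}$. For large $\lambda$ set
\[
\delta=\lambda^{-1/2},\quad L=\log\lambda,\quad \lambda_1=\lambda,\quad \lambda_2=\lambda+2L^2/\delta,\quad \lambda_3=\lambda+L^2/\delta .
\]
In this section constants are independent of $\lambda$, and $O(\lambda^{-\infty})$ means $O(\lambda^{-N})$ for every $N$. Note that $e^{-L^2}=O(\lambda^{-\infty})$.

We shall often {\it switch} a small term on or off. Suppose that, in some region, $v_1,v_2$ are smooth and nonvanishing, $P_cv_j=r_jv_j$ and $|v_2|\le e^{-L^2}|v_1|$. For a cutoff $0\le\chi\le1$, the function $u=v_1+\chi v_2$ satisfies $P_cu=Vu$ with
\[
V=u^{-1}\big[r_1v_1+\chi r_2v_2+(\chi_t-\kappa(c\chi_x)_x)v_2-2\kappa c\chi_x\partial_xv_2\big].
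\]
If $c$, $c_x$, $\partial_xv_2/v_2$ and the derivatives of $\chi$ are bounded by powers of $\lambda$, then
\begin{equation}\label{switch}
|V|\le2|r_1|+2|r_2|+O(\lambda^{-\infty}).
\end{equation}
If in addition $c=1$, $r_1=r_2=0$, and each derivative of positive order of $\log v_j$ is bounded by a power of $\lambda$, then every derivative of $V$ is $O(\lambda^{-\infty})$.

A {\it transition} is a family of triples $(c,u,V)$ on $\RR^2$, indexed by all large $\lambda$, with $c$ smooth and real, $u$ smooth and $P_cu=Vu$, such that:
\begin{itemize}
\item[(T1)] $c=1$ for $|x|\ge4\delta$, $u=A_1E_1^{\lambda_1}$ for $x\le-4\delta$, and $u=A_2E_2^{\lambda_2}$ for $x\ge4\delta$, where the constants $A_j$ satisfy $\big|\log|A_j|\big|\le CL^3$;
\item[(T2)] $|u|+|u_t|+|u_x|\le e^{CL^3-\lambda x}$ for $|x|\le4\delta$, and $\|c-1\|_\infty+\|V\|_\infty\to0$ as $\lambda\to\infty$.
\end{itemize}
Since $\lambda_2>\lambda_1$, a transition makes the faster decaying mode overtake the slower one.

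\subsection{A transition with a time-independent coefficient}

\begin{lemma}\label{tr1}
There is a transition in which $c=c(x)$, $|c-1|+\lambda^{-1}|c'|\le C\lambda^{-1/4}L^{3/2}$, and $V$ is smooth with every derivative $O(\lambda^{-\infty})$.
\end{lemma}

\begin{proof}
{\bf Step 1. Two exact solutions.} For $k>0$ put
\[
\gamma_j=\re\frac{\zeta_j^3}{4(k^2+4\zeta_j^2)} .
\]
As $k\to\infty$, $4k^2\gamma_j\to1-3\eta_j^2$. By (\ref{zeta}) we can fix $k$ so that $\gamma_2>\gamma_1$. Choose a real $\phi\in C_0^\infty(-1,1)$ with $\int\phi^2=1$, and set
\[
\epsilon=(\delta L^3)^{1/2},\qquad q(x)=\epsilon\phi(x/\delta)\cos(k\lambda x),\qquad c=1/(1+q).
\]
Then $c$ has the stated bounds.

Fix $j\in\{1,2\}$ and write $z=\lambda_j\zeta_j$. Consider
\begin{equation}\label{ric}
m'=z\big[(1+q)(1+m)^2-1\big],\qquad m=0\ \text{ for }x\ge\delta,
\end{equation}
or equivalently
\[
m(x)=-z\int_0^\infty e^{-2zs}\big[q+2qm+(1+q)m^2\big](x+s)\,\dd s .
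\]
The kernel has $L^1$ norm $|\zeta_j|/2$. So the contraction principle gives a smooth solution on $\RR$ with $|m|\le C\epsilon$. Define
\[
\psi_j(x)=z\int_x^\infty\big[(1+q)(1+m)-1\big]\dd x',\qquad u_j=E_j^{\lambda_j}\exp(\psi_j+\gamma_jL^3/2).
\]
Then $c\,\partial_xu_j=-z(1+m)u_j$, and (\ref{ric}) gives $P_cu_j=0$.

{\bf Step 2. Their moduli.} In the integral equation, discard the quadratic terms, replace $\phi((x+s)/\delta)$ by $\phi(x/\delta)$, and replace $z$ by $\lambda\zeta_j$. The errors are $O(\epsilon^2)$, $O(\epsilon\delta)$ and $O(\epsilon\delta L^2)$, respectively. Hence
\begin{equation}\label{mexp}
m=\epsilon\phi(x/\delta)\,\frac{\zeta_j\,[k\sin(k\lambda x)-2\zeta_j\cos(k\lambda x)]}{k^2+4\zeta_j^2}+O(\epsilon^2).
\end{equation}
Dividing (\ref{ric}) by $1+m$ gives $z(1+q)(1+m)=(\log(1+m))'+z/(1+m)$. Averaging the two sides of this identity and expanding $1/(1+m)$, we obtain
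\begin{equation}\label{avg}
z\big[(1+q)(1+m)-1\big]=\tfrac12(\log(1+m))'+\tfrac z2\big[q+qm+m^2+O(\epsilon^3)\big].
\end{equation}
One integration by parts shows that $z\int_x^\infty q=O(\epsilon)$. Since $\lambda\epsilon^2\delta=L^3$, it follows that $|\psi_j|\le CL^3$ for $x\ge-4\delta$.

By (\ref{mexp}), $qm+m^2$ is the sum of
\[
-\frac{\epsilon^2\phi^2(x/\delta)\,\zeta_j^2}{2(k^2+4\zeta_j^2)},
\]
of constant multiples of $\epsilon^2\phi^2(x/\delta)e^{\pm2\ii k\lambda x}$, and of $O(\epsilon^3)$. The oscillating terms have integral $O(\epsilon^2/\lambda)$, and $\lambda\epsilon^3\delta\to0$. Integrating (\ref{avg}), we find $\re\psi_j=-\gamma_jL^3+o(1)$ on $[-4\delta,-\delta]$, while $\psi_j=0$ for $x\ge\delta$. Therefore
\begin{equation}\label{ratio}
\log\Big|\frac{u_1}{u_2}\Big|=\pm\frac{\gamma_2-\gamma_1}{2}L^3+O(L^2)\qquad\text{for }\delta\le\mp x\le4\delta .
\end{equation}

{\bf Step 3. The exchange.} For $x\le-\delta$ we have $m'=z(2+m)m$, so $(|m|^2)'\ge2\lambda|m|^2$. Hence $|m|\le e^{-\sqrt\lambda}$ for $x\le-2\delta$, and there all derivatives of $\psi_j$ of positive order are $O(\lambda^{-\infty})$.

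Take $u=u_1+u_2$ for $|x|\le2\delta$. By (\ref{ratio}), we may switch $u_2$ on in $(-3\delta,-2\delta)$ and switch $u_1$ off in $(2\delta,3\delta)$, using fixed cutoffs in $x/\delta$. In $(-4\delta,-3\delta)$, use one more such cutoff to interpolate between the constant $\psi_1(-4\delta)$ and $\psi_1$. On these three intervals $c=1$, and the resulting potential is $O(\lambda^{-\infty})$ with all its derivatives. Elsewhere it is zero. The remaining conditions in (T1) and (T2) follow from $|\psi_j|\le CL^3$ and $|\psi_j'|\le\lambda$.
\end{proof}

\subsection{A transition with a coefficient almost Lipschitz in space}

The previous construction uses an effect of second order in $c-1$. We now obtain an effect of first order, by exchanging the modes across a rapidly oscillating curve.

\begin{lemma}\label{tr2}
There is a transition with $|c-1|+\delta|c_x|+\delta^3|c_t|\le C\delta L^3$.
\end{lemma}

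\begin{proof}
Use the variables $\tau=t/\delta^3$ and $X=x/\delta$, and seek
\[
c=1+\delta S(\tau,X),\qquad u_j=E_j^{\lambda_j}e^{\psi_j(\tau,X)},\quad j=1,2.
\]
Put $z_1=\zeta_1$ and $z_2=\zeta_2(1+2\delta L^2)$. A direct computation shows that $r_j:=P_cu_j/u_j$ equals
\begin{equation}\label{res}
r_j=\delta^{-3}\partial_\tau\psi_j+\kappa\delta^{-4}\big[z_j^2-c(z_j-\delta\partial_X\psi_j)^2\big]+\kappa\delta^{-3}\partial_X\big[c(z_j-\delta\partial_X\psi_j)\big].
\end{equation}
Set $w_j=1/(2\kappa\zeta_j)$ and $D_j=\partial_X+w_j\partial_\tau$. Then
\begin{equation}\label{res2}
r_j=2\kappa\zeta_j\delta^{-3}\big(D_j\psi_j-\tfrac12\zeta_jS+\delta R_j\big).
\end{equation}
Here $R_j$ is a fixed polynomial in $\delta,L,S,\partial_XS,\partial_X\psi_j,\partial_X^2\psi_j$ that vanishes when the last four arguments vanish. Writing $w_j=\zeta_j/(2\kappa\zeta_j^2)$ and using (\ref{zeta}), we get
\begin{equation}\label{w}
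\im w_j\ne0,\qquad \re(\zeta_j\overline{w_j})=0,\qquad |w_1|\ne|w_2|.
\end{equation}

Let $\mathcal T$ be the space of finite sums $\sum_kv^{(k)}(X)e^{\ii k\tau}$ with smooth coefficients supported in $[-3,3]$. Let $\mathcal U$ be the real vector space of smooth triples $U=(S,\psi_1,\psi_2)$ such that $S\in\mathcal T$ is real, $\partial_X\psi_j,\partial_\tau\psi_j\in\mathcal T$, and $\psi_j=0$ for $X\le-3$. For such a triple, $\psi_j$ is constant for $X\ge3$. Both $\mathcal LU=(D_j\psi_j-\frac12\zeta_jS)_{j=1,2}$ and $R(U)=(R_1,R_2)$ belong to $\mathcal T^2$.

{\bf Step 1. A right inverse of $\mathcal L$.} Let $(v_1,v_2)\in\mathcal T^2$. Once $S$ is chosen, the equation $\mathcal LU=(v_1,v_2)$ is a first order ordinary differential equation for each Fourier coefficient $\psi_j^{(k)}$. We solve it with zero data at $X=-3$. The triple lies in $\mathcal U$ provided that
\[
\int e^{\ii kw_jX}\big(\tfrac12\zeta_jS^{(k)}+v_j^{(k)}\big)\dd X=0\qquad(k\ne0,\ j=1,2).
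\]
Take $S^{(0)}=0$ and $S^{(-k)}=\overline{S^{(k)}}$. For $k\ge1$, the conditions with indices $k$ and $-k$ then prescribe the integrals of $S^{(k)}$ against $e^{\ii kwX}$ for $w\in\{w_1,w_2,\overline{w_1},\overline{w_2}\}$. By (\ref{w}) these four exponentials are linearly independent. So we can take $S^{(k)}$ in the span of a fixed dual family in $C_0^\infty(-3,3)$.

This defines a real-linear right inverse $\mathcal R$ of $\mathcal L$. It does not raise the degree in $\tau$, and it is bounded in every $C^N$ norm on sums of a given degree.

{\bf Step 2. An element of the kernel.} Define
\[
\Psi(\tau,X)=-(X-\cos\tau)+\frac{2X}{2X^2+1}(X-\cos\tau)^2 .
\]
Its mean in $\tau$ is zero for every $X$. It vanishes on $X=\cos\tau$, and $\Psi_X\le-3/5$ in the strip $|X-\cos\tau|\le1/5$.

Let $\overline D_j=\partial_X+\overline{w_j}\partial_\tau$. The operators $\mathcal E_j=D_j\overline D_j$ have real coefficients. For real $W\in\mathcal T$, the triple
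\[
U^*=(S^*,\psi_1^*,\psi_2^*)=\big(2\mathcal E_1\mathcal E_2W,\ \zeta_1\overline D_1\mathcal E_2W,\ \zeta_2\overline D_2\mathcal E_1W\big)
\]
lies in the kernel of $\mathcal L$. By (\ref{zeta}) and (\ref{w}), $\re(\psi_1^*-\psi_2^*)=\partial_X(\mathcal E_2-\mathcal E_1)W$. On the $k$th Fourier coefficient this operator acts as
\[
2\ii k\re(w_2-w_1)\,\partial_X^2-k^2(|w_2|^2-|w_1|^2)\,\partial_X ,
\]
which is a nonzero operator with constant coefficients if $k\ne0$. As $\Psi$ contains only the modes $k=\pm1,\pm2$, we can solve for $k=1,2$, conjugate for $k=-1,-2$, and cut off in $X$. This gives a real $W\in\mathcal T$ such that $\re(\psi_1^*-\psi_2^*)=\Psi$ for $|X|\le2$.

{\bf Step 3. Approximate solutions.} Write $O_*(\delta^l)$ for a function whose $C^N$ norm in $(\tau,X)$ is at most $C_N\delta^lL^{C_N}$ for every $N$. Set
\[
U_0=L^3U^*,\qquad U_{l+1}=L^3U^*-\delta\,\mathcal R(R(U_l)),\quad l=0,1,2,3.
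\]
The degrees in $\tau$ are bounded independently of $\lambda$. Since $R$ is polynomial, induction gives $U_{l+1}-U_l=O_*(\delta^{l+1})$. Take $(S,\psi_1,\psi_2)=U_4$. Then
\[
\mathcal LU_4+\delta R(U_4)=\delta\,[R(U_4)-R(U_3)]=O_*(\delta^5),
\]
so $r_j=O_*(\delta^2)$ by (\ref{res2}). Also $U_4=L^3U^*+O_*(\delta)$, which gives the stated bounds on $c$. For $|X|\le2$,
\[
\Phi:=\log|u_1/u_2|=L^3\Psi+2L^2X+O_*(\delta).
\]
Hence, for large $\lambda$,
\begin{equation}\label{Phi}
\Phi_X\le-L^3/2\ \text{ if }|X-\cos\tau|\le\tfrac15,\qquad \pm\Phi\ge L^2\ \text{ if }\tfrac1{10}\le\mp(X-\cos\tau)\le\tfrac15 .
\end{equation}
The zero set of $\Phi$ in the strip is therefore a periodic curve $X=\Gamma(\tau)$ with $|\Gamma-\cos\tau|<1/10$. By the implicit function theorem applied to $\Phi/L^3$, each derivative of $\Gamma$ is bounded uniformly in $\lambda$.

{\bf Step 4. The exchange.} Choose $\chi\in C_0^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and add to $\psi_2$ the function
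\[
\frac{\delta^2}{2\kappa}\,\frac{r_2-r_1}{c}\big(\tau,\Gamma(\tau)\big)\,(X-\Gamma(\tau))^2\chi(X)=O_*(\delta^4).
\]
It vanishes on the curve together with its gradient. In (\ref{res}), second derivatives of $\psi_2$ occur only in the term $-\kappa c\delta^{-2}\partial_X^2\psi_2$. So after this change $r_2=r_1$ on the curve, and $r_2=O_*(\delta)$ everywhere. Moreover (\ref{Phi}) still holds, with the same zero curve.

In the region $|X-\cos\tau|\le1/10$ take $u=u_1+u_2$. There,
\[
|u|\ge|u_2|\,|e^\Phi-1|\ge|u_2|\,|X-\Gamma|,\qquad |r_2-r_1|\le o(1)\,|X-\Gamma|.
\]
Since $P_cu=r_1u+(r_2-r_1)u_2$, we get $|P_cu|\le o(1)|u|$. Put $V=P_cu/u$ where $u\neq0$, and $V=0$ elsewhere.

Using fixed cutoffs in $X-\cos\tau$, switch $u_2$ on where this quantity lies in $(-1/5,-1/10)$, and switch $u_1$ off where it lies in $(1/10,1/5)$. By (\ref{Phi}) and (\ref{switch}), $V=o(1)$ everywhere. The remaining conditions in (T1) and (T2) hold because $\psi_j$ is constant on each side of $[-3,3]$ and has $C^1$ norm $O(L^3)$.
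\end{proof}

\subsection{The proof of Theorem \ref{ex} and of necessity in Theorem \ref{main}}

\begin{proof}[\bf Proof of Theorem \ref{ex}]
Use the transition of Lemma \ref{tr1} for (i), and that of Lemma \ref{tr2} for (ii).

{\bf Step 1. One block.} Put $A_3=A_2e^{-6L^2}$. Then
\[
|A_3E_1^{\lambda_3}|\big/|A_2E_2^{\lambda_2}|=e^{L^2(x/\delta-6)} .
\]
So we may switch $A_3E_1^{\lambda_3}$ on in $(4\delta,5\delta)$ and switch $A_2E_2^{\lambda_2}$ off in $(7\delta,8\delta)$. This adds a smooth potential with all derivatives $O(\lambda^{-\infty})$.

We obtain a block on $-5\delta\le x\le9\delta$. It is a multiple of $E_1^\lambda$ near its left end and a multiple of $E_1^{\lambda_3}$ near its right end. Let $M$ be its modulus at the left end. By (T1) and (T2), $|u|+|u_t|+|u_x|\le e^{CL^3}M$ on the block. The modulus at the right end is at most $e^{CL^3-14\sqrt\lambda}M\le e^{-\sqrt{\lambda_3}}M$.

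{\bf Step 2. Infinitely many blocks.} We may assume $J=(-3d,3d)$. For large $\Lambda_0$, let $\Lambda_{k+1}=\Lambda_k+\Lambda_k^{1/2}\log^2\Lambda_k$. The blocks with $\lambda=\Lambda_k$ have total length
\[
14\sum_{k\ge0}\Lambda_k^{-1/2}=14\sum_{k\ge0}\frac{\Lambda_{k+1}-\Lambda_k}{\Lambda_k\log^2\Lambda_k}\le\frac C{\log\Lambda_0}<d .
\]
Place them side by side from $x=d$, so that they accumulate at a point $x_\infty<2d$. A translate of a mode is a constant multiple of it. So we can multiply the blocks by constants in such a way that they join smoothly and $u=E_1^{\Lambda_0}$ near $x=d$.

For $k\ge1$, Step 1 gives $|u|+|u_t|+|u_x|\le\exp(C\log^3\Lambda_k-\sqrt{\Lambda_k})$ on the $k$th block, and this tends to zero. Put $u=V=0$ and $c=1$ for $x\ge x_\infty$. Then $u$ is $C^1$ and $cu_x$ is continuous, so (\ref{exeq}) holds across $x=x_\infty$.

For $|x|\le d$ put $c=1$ and $u=E_1^{\Lambda_0}(t,\varrho(x))$, where $\varrho$ is smooth, real, even, and equal to $|x|$ for $|x|\ge d/2$. There $u\ne0$, and $V=P_1u/u$ is a smooth function of $x$. Extend $c,u,V$ evenly in $x$.

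{\bf Step 3. Regularity.} The functions $c-1$ of different blocks have disjoint supports in $x$. So each H\"older seminorm of $c$ is at most twice the supremum of those of the blocks.

In case (i), the $\beta$-seminorm of a block is $O(\lambda^{\beta-1/4}L^{3/2})$. All derivatives of $V$ tend to zero as $|x|\to x_\infty$, so $V$ is smooth. In case (ii), the seminorms in $t$ and in $x$ are $O(\delta^{1-3\alpha}L^3)$ and $O(\delta^{1-\beta}L^3)$. All these seminorms are bounded in the stated ranges. Finally, $|c-1|\le\varepsilon$ if $\Lambda_0$ is large.
\end{proof}

\begin{proof}[\bf Proof of necessity in Theorem \ref{main}]
Suppose that (c) fails. Then $\beta<1/4$, or else $\alpha<1/3$ and $\beta<1$. Choose $J$ with $\overline J\subset G\setminus\overline{G_0}$, and apply the corresponding case of Theorem \ref{ex}.

For (\ref{bw}) take $\kappa=a-\ii b$, the coefficient $c$, and $\Upsilon=-Vy$. The mean $m=\EE y$ satisfies $m_t+\kappa(cm_x)_x=-Vm+\chi_{G_0}\EE h$. By (\ref{exeq}), and since $u=0$ on $G_0$, the integral $\int_Gmu\,\dd x$ is constant in time. For $y_T=\overline{u(T)}$ and every control,
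\[
\EE\int_Gy(0)u(0)\,\dd x=\|u(T)\|_{L^2(G)}^2>0 .
\]
For (\ref{fw}) take $\kappa=a+\ii b$, the coefficient $c(T-t,x)$, $f=V(T-t,x)y$ and $g=0$. Now $\EE\int_Gy(t)u(T-t)\,\dd x$ is constant for all $(h,H)$, and it is positive if $y_0=\overline{u(T)}$. Thus (a) and (b) both fail.
\end{proof}

\section{Controllability at the critical exponents}

\subsection{A Carleman estimate for a Ginzburg-Landau operator with a rough coefficient}

In this section $\kappa$ is any complex number with $\re\kappa>0$, and $\|\cdot\|$ is an $L^2$ norm. We begin with a coefficient that is frozen in time.

\begin{lemma}\label{frozen}
For each $K\ge1$ there is $C=C(K,\kappa)$ such that the following holds whenever $C\le\nu\le\sigma$. Let $I=(x_1,x_2)\subset G$. Let $c=c(x)$ satisfy $K^{-1}\le c\le K$ and have $1/4$-H\"older seminorm at most $K$. Let $\phi,p$ be real Lipschitz functions on $I$ with
\[
\sqrt c\,\phi'=p,\qquad \sigma/2\le p\le2\sigma,\qquad p'\ge\nu\sigma .
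\]
Suppose that $v\in L^2(\RR;H_0^1(I))$ and $F_0,F_1\in L^2(\RR\times I)$ vanish for $x$ near $x_2$, and that $\pm v_t-\kappa(cv_x)_x=F_0+\partial_xF_1$. Then
\begin{equation}\label{fr}
\nu^{1/2}\sigma^{3/2}\|e^\phi v\|\le C\mathcal N,\qquad\text{where }\mathcal N=\|e^\phi F_0\|+\sigma\|e^\phi F_1\| .
\end{equation}
\end{lemma}

\begin{proof}
Take the Fourier transform in $t$, divide by $\kappa$, and add $\sigma v$ to both sides. The added term can be absorbed in (\ref{fr}). By Plancherel's theorem, it suffices to prove (\ref{fr}) in $L^2(I)$ for
\begin{equation}\label{ode}
\zeta^2v-(cv')'=F_0+F_1',\qquad \zeta^2\in\sigma+\ii\kappa^{-1}\RR .
\end{equation}
On this line $|\arg\zeta^2|\le\pi/2+|\arg\kappa|<\pi$ and $\re(\kappa\zeta^2)=\sigma\re\kappa$. So we can choose the square root with $\re\zeta\ge|\zeta|/C$, and we have $|\zeta|\ge\sigma^{1/2}/C$.

Test (\ref{ode}) with $\overline\zeta|\zeta|^{-1}e^{2\phi}\overline v$ and take real parts. This gives
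\[
|\zeta|^2\|e^\phi v\|^2+\|e^\phi v'\|^2\le C\sigma\|e^\phi v\|\|e^\phi v'\|+C\mathcal N\big(\|e^\phi v\|+\sigma^{-1}\|e^\phi v'\|\big).
\]
If $|\zeta|\ge C_1\sigma$ with $C_1$ large, we obtain $\sigma^2\|e^\phi v\|\le C\mathcal N$, which implies (\ref{fr}).

Now let $|\zeta|\le C_1\sigma$. Put $r=c^{-1/2}$, extended by $r(x_2)$ beyond $x_2$, and define
\[
k(x)=2\zeta\int_x^\infty\exp\Big(-2\zeta\int_x^{x'}r\Big)\dd x',\qquad m=rk-1 .
\]
Then $k'=2\zeta m$, and
\[
m(x)=2\zeta\int_x^\infty\big(r(x)-r(x')\big)\exp\Big(-2\zeta\int_x^{x'}r\Big)\dd x'=O(|\zeta|^{-1/4}).
\]
Thus $m$ is small for large $\sigma$, and
\begin{equation}\label{quarter}
|\zeta m^2|\le C\sigma^{1/2}.
\end{equation}
This bound is where the exponent $1/4$ is needed.

The function $w=cv'+F_1+\zeta kv$ belongs to $H^1(I)$ and vanishes at $x_2$. By (\ref{ode}),
\[
v'=-\zeta r(1+m)v+r^2(w-F_1),\qquad w'=\zeta r(1+m)(w-F_1)-\zeta^2m^2v-F_0 .
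\]
Multiply the second equation by $e^{2\phi}\overline w$, integrate, and take real parts. We have $\phi'\ge\sigma/C$ and $\re[\zeta(1+m)]\ge0$, and the boundary term at $x_1$ has a favorable sign. With (\ref{quarter}) we get
\begin{equation}\label{west}
\sigma\|e^\phi w\|\le C\big(\sigma^{3/2}\|e^\phi v\|+\mathcal N\big).
\end{equation}

Next put $Z=e^\phi k^{1/2}v\in H_0^1(I)$, so that $|Z|$ is comparable to $e^\phi|v|$. The first equation becomes
\begin{equation}\label{Zeq}
Z'-r(p-\zeta)Z=-\frac{\zeta rm^2}{1+m}Z+r^2k^{1/2}e^\phi(w-F_1).
\end{equation}
Write the left side as $(Z'+\ii r\im\zeta\,Z)-r(p-\re\zeta)Z$ and keep only the cross term of its square:
\[
\int_Ir^{-1}|Z'-r(p-\zeta)Z|^2\dd x\ge-\int_I(p-\re\zeta)(|Z|^2)'\dd x=\int_Ip'|Z|^2\dd x\ge\nu\sigma\|Z\|^2 .
\]
By (\ref{quarter})--(\ref{Zeq}), $(\nu\sigma)^{1/2}\|Z\|\le C(\sigma^{1/2}\|Z\|+\sigma^{-1}\mathcal N)$. For large $\nu$ this gives (\ref{fr}).
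\end{proof}

We now construct the weight. Fix an interval $[x_*-3d,x_*+3d]\subset G_0$ with $d>0$. For parameters $\mu\ge1$ and $\lambda\ge16$ put
\[
s(t)=\frac{\lambda T^4}{t^2(T-t)^2},\qquad \xi(t,x)=s(t)e^{\mu(1-|x-x_*|)} .
\]
Then $\lambda\le s\le\xi$ and $|s'|\le C\lambda^{-1/2}s^{3/2}$. Until $\mu$ is fixed, $C$ depends only on $K,\kappa,T,G_0$, while $C_\mu$ may also depend on $\mu$.

\begin{lemma}\label{weight}
Let $c\in\CC^{1/3,1/4}$ and $\lambda\ge\lambda_0(\mu)$. There is a real adapted function $\ell$, of class $C^1$ on $(0,T)\times[0,1]$, such that
\begin{equation}\label{W1}
-C_\mu s\le\ell\le-s,\qquad |\ell_x|\le C\xi,\qquad |\ell_t|\le C\xi^{3/2}.
\end{equation}
On $\{x\le x_*-d\}$ there is a real $C^1$ function $p$ with
\begin{equation}\label{W2}
|\sqrt c\,\ell_x-p|\le C\xi^{1/2},\qquad |p-\xi|\le C\xi^{3/4},\qquad |p_x-\mu\xi|\le C\xi .
\end{equation}
The same holds on $\{x\ge x_*+d\}$ with $\partial_x$ replaced by $-\partial_x$.
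\end{lemma}

\begin{proof}
{\bf Step 1. Decomposition.} We work first on $(0,T)\times[0,x_*]$. Extend $r=c^{-1/2}$ by $r(0,x)$ for $t<0$, and set $r_j(t,x)=8^j\int_{t-8^{-j}}^tr(t',x)\,\dd t'$. These averages are adapted, and
\[
r_j\ge K^{-1/2},\qquad |r_j-r|\le C2^{-j},\qquad |\partial_tr_j|\le C4^j .
\]
Choose $\chi\in C_0^\infty(-1,1)$ with $\sum_{N\in\mathbb Z}\chi(\cdot-N)=1$. Then $\xi=\sum_{N\ge1}\xi_N$, where $\xi_N=\xi\,\chi(\log_{16}\xi-N)$.

{\bf Step 2. Iteration for fixed $N$.} Put $q_N=16^{-N}\xi_N$, so that $|q_N|\le C$ and $|\partial_tq_N|\le C4^N$. For $N\le j<2N$ let $d_j=2^{N-3j/2}$, and define successively
\begin{equation}\label{iter}
\partial_xw_j+\frac{r_{j+1}}{d_j}w_j=(r_{j+1}-r_j)q_j,\qquad w_j(t,0)=0,\qquad q_{j+1}=q_j-\frac{w_j}{d_j}.
\end{equation}
Then $r_{j+1}q_{j+1}-r_jq_j=\partial_xw_j$.

The solution operator of the differential equation in (\ref{iter}) has norm at most $Cd_j$ on $L^\infty$. Hence $\|q_{j+1}\|_\infty\le(1+C2^{-j})\|q_j\|_\infty$, and so
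\[
|q_j|\le C,\qquad |w_j|\le Cd_j2^{-j},\qquad |\partial_xw_j|\le C2^{-j}.
\]
Differentiating (\ref{iter}) in $t$ gives $\|\partial_tw_j\|_\infty\le Cd_j(4^j+2^{-j}\|\partial_tq_j\|_\infty)$, and therefore
\[
\|\partial_tq_{j+1}\|_\infty\le(1+C2^{-j})\|\partial_tq_j\|_\infty+C4^j .
\]
It follows that $|\partial_tq_j|\le C4^j$ and $|\partial_tw_j|\le Cd_j4^j$. The lengths $d_j$ were chosen so that
\[
\sum_{N\le j<2N}2^{-j}/d_j\le C,\qquad \sum_{N\le j<2N}4^jd_j\le C4^N .
\]
Define
\[
\ell_N=16^N\int_0^xr_{2N}q_{2N}\,\dd x'=16^N\Big(\int_0^xr_Nq_N\,\dd x'+\sum_jw_j\Big),\qquad e_N=16^N(q_{2N}-q_N).
\]
The preceding bounds give
\begin{gather*}
|\ell_N|+|\partial_x\ell_N|+|\partial_xe_N|\le C16^N,\qquad |\partial_t\ell_N|\le C64^N,\\
|e_N|\le C8^N,\qquad |\sqrt c\,\partial_x\ell_N-\xi_N-e_N|\le C4^N .
\end{gather*}

{\bf Step 3. Summation.} Since $\xi$ increases with $x$, both $\ell_N$ and $e_N$ vanish where $\xi\le16^{N-1}$. So the sums $\ell^0=\sum_N\ell_N$ and $p=\xi+\sum_Ne_N$ are locally finite. Summing geometric series, we obtain (\ref{W2}) for $\ell^0$, together with $|\ell^0|+|\ell^0_x|\le C\xi$ and $|\ell^0_t|\le C\xi^{3/2}$.

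Construct $\ell^0$ on $(x_*,1]$ in the same way, starting from $x=1$. Let $\eta(x)$ be a smooth cutoff that vanishes near $x_*$ and equals $1$ for $|x-x_*|\ge d$. Put $\ell=\eta\ell^0-Ms$, where $M=1+Ce^\mu$ is deterministic and large enough that $\ell\le-s$. For $\lambda\ge\lambda_0(\mu)$ we have $M|s'|\le\xi^{3/2}$, and (\ref{W1}) follows.
\end{proof}

If $c\in\CC^{0,1}$, we simply take $\ell=\xi/\mu-2e^\mu s$. This function is locally Lipschitz and satisfies (\ref{W1}) for $\lambda\ge\lambda_0(\mu)$. In both cases we set $\theta=e^\ell$. Let $\mathcal W=L^2(0,T;H_0^1(G))\cap H^1(0,T;H^{-1}(G))$.

\begin{theorem}\label{carl}
Let $c\in\CC^{1/3,1/4}\cup\CC^{0,1}$. There are $\mu,\lambda_0,C$, depending only on $K,\kappa,T,G_0$, such that for $\lambda\ge\lambda_0$, for every $\omega$, and for every $u\in\mathcal W$ with $\pm u_t-\kappa(cu_x)_x=F\in L^2(Q)$,
\begin{equation}\label{car}
\int_Q\theta^2\big(\xi^3|u|^2+\xi|u_x|^2\big)\dxt\le C\int_Q\theta^2\big(|F|^2+\chi_{G_0}\xi^3|u|^2\big)\dxt .
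\end{equation}
\end{theorem}

\begin{proof}
We take $\mu$ large and then $\lambda\ge\lambda_0(\mu)$. For $(t_0,x_0)\in Q$ put $\sigma=\xi(t_0,x_0)$ and
\[
\mathcal B_k(t_0,x_0)=\{(t,x)\in Q:\ |t-t_0|<k\sigma^{-3/2},\ |x-x_0|<k\sigma^{-1/2}\}.
\]
We have $|(s^{-1/2})'|\le C$ and $|\xi_x|\le\mu\xi$. So $\mathcal B_4$ stays away from $t=0,T$, and $\xi/\sigma\to1$ on $\mathcal B_4$ as $\lambda\to\infty$, uniformly in the center.

{\bf Step 1. A local estimate.} Let $x_0\le x_*-2d$. Put $c_*=c(t_0,x)$ in the case $\CC^{1/3,1/4}$, and $c_*=c(t,x_0)$ in the case $\CC^{0,1}$. In both cases $|c-c_*|\le C\sigma^{-1/2}$ on $\mathcal B_2$.

Fix $\chi_0\in C_0^\infty((-2,2)^2)$ equal to $1$ on $[-1,1]^2$. Set $\chi=\chi_0(\sigma^{3/2}(t-t_0),\sigma^{1/2}(x-x_0))$ and $v=\chi u$. Then $\pm v_t-\kappa(c_*v_x)_x=F_0+\partial_xF_1$, where
\[
F_0=\chi F\pm\chi_tu-\kappa c\chi_xu_x,\qquad F_1=\kappa(c-c_*)v_x-\kappa c\chi_xu .
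\]
These functions vanish outside $\mathcal B_2$, and
\[
|F_0|+\sigma|F_1|\le C\big(|F|+\sigma^{3/2}|u|+\sigma^{1/2}|u_x|\big).
\]

We apply Lemma \ref{frozen} on $I=\{x\in G:|x-x_0|<2\sigma^{-1/2}\}$ with $\nu=\mu/2$. In the first case, use $p(t_0,\cdot)$ from Lemma \ref{weight} and
\[
\phi(x)=\ell(t_0,x_0)+\int_{x_0}^x(c^{-1/2}p)(t_0,x')\,\dd x' .
\]
In the second case, the bi-Lipschitz change of time $t\mapsto\int_{t_0}^tc_*$ reduces the coefficient to $1$, and we use $\phi=\ell(t_0,\cdot)$ and $p=\xi(t_0,\cdot)$. In both cases, (\ref{W1}) and (\ref{W2}) or the explicit formula for $\ell$ show that the hypotheses on $p$ hold and that $|\ell-\phi|\le C$ on $\mathcal B_2$. Hence
\begin{equation}\label{loc}
\mu\int_{\mathcal B_1}\theta^2\xi^3|u|^2\dxt\le C\int_{\mathcal B_2}\theta^2\big(|F|^2+\xi^3|u|^2+\xi|u_x|^2\big)\dxt .
\end{equation}
By reflection, (\ref{loc}) also holds for $x_0\ge x_*+2d$.

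{\bf Step 2. Summation.} Integrate (\ref{loc}) against $\xi^2(t_0,x_0)\,\dd x_0\dd t_0$ over $|x_0-x_*|\ge2d$. For a given $(t,x)$, the centers whose $\mathcal B_2$ contains $(t,x)$ lie in $\mathcal B_4(t,x)$. If $x\notin G_0$, the admissible centers whose $\mathcal B_1$ contains $(t,x)$ include $\mathcal B_{1/2}(t,x)$. Both rectangles have area comparable to $\xi^{-2}(t,x)$. By Fubini's theorem,
\begin{equation}\label{sum}
\mu\int_Q(1-\chi_{G_0})\theta^2\xi^3|u|^2\dxt\le C\int_Q\theta^2\big(|F|^2+\xi^3|u|^2+\xi|u_x|^2\big)\dxt .
\end{equation}

{\bf Step 3. Conclusion.} By (\ref{W1}), $\xi\theta^2$ is Lipschitz on $\overline Q$ and vanishes at $t=0,T$. It satisfies $|(\xi\theta^2)_t|\le C\xi^{5/2}\theta^2$ and $|(\xi\theta^2)_x|\le C\xi^2\theta^2$. Test the equation with $\xi\theta^2\overline u$, take real parts, and use Young's inequality:
\[
\int_Q\theta^2\xi|u_x|^2\dxt\le C\int_Q\theta^2\big(|F|^2+\xi^3|u|^2\big)\dxt .
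\]
Insert this in (\ref{sum}). Since $C$ does not depend on $\mu$, fixing $\mu$ large gives (\ref{car}).
\end{proof}

\subsection{The proof of Theorem \ref{pos} and of sufficiency in Theorem \ref{main}}

Let $\kappa=a\pm\ii b$. The upper sign refers to (\ref{fw}) and the lower sign to (\ref{bw}). We fix $\mu$ by Theorem \ref{carl} applied to $\overline\kappa$. From now on constants are independent of $\lambda\ge\lambda_0$. Let $\mathscr S$ be the Hilbert space of adapted $F$ with
\[
\|F\|_{\mathscr S}^2=\EE\int_Q\theta^{-2}\xi^{-3}|F|^2\dxt<\infty .
\]
By (\ref{W1}), $\mathscr S$ is contained in $L^2_{\mathbb F}(0,T;L^2(G))$. It contains every element of that space that vanishes outside a fixed compact subinterval of $(0,T)$.

\begin{theorem}\label{lin}
Let $c\in\CC^{1/3,1/4}\cup\CC^{0,1}$. There is a linear map $F\mapsto(w,Z,h)$ from $\mathscr S$ to $\mathcal H_T\times L^2_{\mathbb F}(0,T;L^2(G))^2$ such that
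\begin{equation}\label{lineq}
\dd w=[\pm\kappa(cw_x)_x+F+\chi_{G_0}h]\dd t+Z\dd B,\qquad w(0)=w(T)=0,
\end{equation}
and
\begin{equation}\label{linest}
\EE\int_Q\theta^{-2}\big(|w|^2+\xi^{-3}|h|^2\big)\dxt\le C\|F\|_{\mathscr S}^2 .
\end{equation}
For the lower sign we also have $\EE\int_Q\theta^{-2}\xi^{-2}|Z|^2\dxt\le C\|F\|_{\mathscr S}^2$.
\end{theorem}

\begin{proof}
{\bf Step 1. A control that need not be adapted.} Put $Pw=w_t\mp\kappa(cw_x)_x$ and $P^*u=-u_t\mp\overline\kappa(cu_x)_x$. Let $\mathcal X$ consist of all $u\in L^2_{\mathcal F_T}(\Omega;\mathcal W)$ with $P^*u\in L^2(\Omega\times Q)$. By (\ref{car}),
\[
\Big|\EE\int_QF\overline u\dxt\Big|\le C\|F\|_{\mathscr S}\,\big\|(\theta P^*u,\ \chi_{G_0}\theta\xi^{3/2}u)\big\|_{L^2(\Omega\times Q)^2},\qquad u\in\mathcal X .
\]
Apply the Riesz theorem in the closure of the space of these pairs. We obtain $\tilde w$ and $\tilde h$, linear in $F$, which satisfy (\ref{linest}) and
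\begin{equation}\label{dual}
\EE\int_Q\tilde w\,\overline{P^*u}\dxt=\EE\int_Q(F+\chi_{G_0}\tilde h)\overline u\dxt,\qquad u\in\mathcal X .
\end{equation}

Let $\hat w\in L^2_{\mathcal F_T}(\Omega;\mathcal W)$ solve $P\hat w=F+\chi_{G_0}\tilde h$ path by path, with zero value at $t=0$ for the upper sign and at $t=T$ for the lower sign. Both $P^*u$ and the value of $u$ at the other endpoint can be prescribed arbitrarily. Comparing (\ref{dual}) with Green's formula for $\hat w$, we find that $\tilde w=\hat w$ and $\tilde w(0)=\tilde w(T)=0$.

{\bf Step 2. Projection.} This step follows the idea of \cite{LW}. Let $\Pi$ be the orthogonal projection onto adapted processes, so that $(\Pi X)(t)=\EE[X(t)|\mathcal F_t]$ for a.e.\ $t$. Put $w=\Pi\tilde w\in L^2_{\mathbb F}(0,T;H_0^1(G))$ and $h=\Pi\tilde h$. Since $\theta$ is adapted, Jensen's inequality gives (\ref{linest}). Since $c$ and $F$ are adapted,
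\[
A:=\Pi\tilde w_t=\pm\kappa(cw_x)_x+F+\chi_{G_0}h\in L^2_{\mathbb F}(0,T;H^{-1}(G)).
\]
From $\tilde w(t)=-\int_t^T\tilde w_t$ we obtain
\[
\EE[\tilde w(t)|\mathcal F_t]=\int_0^tA\,\dd t'-\EE\Big[\int_0^TA\,\dd t'\,\Big|\,\mathcal F_t\Big].
\]
The left side is a version of $w$ that vanishes at $t=0,T$. The martingale representation theorem therefore gives (\ref{lineq}) with $Z\in L^2_{\mathbb F}(0,T;H^{-1}(G))$.

Let $\pi_k$ be the projection onto the first $k$ sine modes. By It\^o's formula,
\[
\EE\int_Q|\pi_kZ|^2\dxt=-2\re\EE\int_0^T\langle A,\pi_kw\rangle\,\dd t .
\]
The right side is bounded in $k$. Hence $Z\in L^2_{\mathbb F}(0,T;L^2(G))$, and then $w\in\mathcal H_T$.

{\bf Step 3. The estimate of $Z$.} Take the lower sign and put $\rho=\min(\theta^{-2}\xi^{-2},N)$. By (\ref{W1}), $\rho=N$ near $t=0,T$. The function $\rho$ is adapted and Lipschitz uniformly in $\omega$, with $|\rho_t|\le C\xi^{3/2}\rho$ and $|\rho_x|\le C\xi\rho$. Apply It\^o's formula to $\int_G\rho|\pi_kw|^2\dd x$ and let $k\to\infty$:
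\[
\EE\int_Q\rho\big(|Z|^2+2ac|w_x|^2\big)\dxt=-\EE\int_Q\Big(\rho_t|w|^2+2\re\big[\kappa c\rho_xw_x\overline w+\rho(F+\chi_{G_0}h)\overline w\big]\Big)\dxt .
\]
Young's inequality and (\ref{linest}) give
\[
\EE\int_Q\rho|Z|^2\dxt\le C\,\EE\int_Q\rho\big[\xi^2|w|^2+\xi^{-2}(|F|^2+|h|^2)\big]\dxt\le C\|F\|_{\mathscr S}^2 .
\]
Letting $N\to\infty$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{pos}]
Consider first (\ref{fw}). Let $y^0$ be its solution with $g$, $h$ and $H$ replaced by zero. Let $\eta(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. For $F\in\mathscr S$, with $(w,Z,h)$ given by Theorem \ref{lin}, put
\[
\mathscr E(F)=f(\eta y^0+w)-\eta f(y^0)-\eta'y^0 .
\]
The process $\mathscr E(0)$ vanishes near $t=0,T$, so it lies in $\mathscr S$. By linearity, $(H_2)$, (\ref{linest}) and $\xi\ge\lambda$,
\[
\|\mathscr E(F_1)-\mathscr E(F_2)\|_{\mathscr S}^2\le C\,\EE\int_Q\theta^{-2}\xi^{-3}|w_1-w_2|^2\dxt\le C\lambda^{-3}\|F_1-F_2\|_{\mathscr S}^2 .
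\]
For large $\lambda$, $\mathscr E$ is therefore a contraction of $\mathscr S$. At its fixed point, $y=\eta y^0+w$ solves (\ref{fw}) with the controls $h$ and $H=Z-g(y)$, and $y(T)=0$.

For (\ref{bw}), let $(y^0,Y^0)$ be the solution with $h=0$. Let $\eta$ now equal $0$ near $0$ and $1$ near $T$, and put
\[
\mathscr E(F)=\Upsilon(\eta y^0+w,\eta Y^0+Z)-\eta\Upsilon(y^0,Y^0)-\eta'y^0 .
\]
Again $\mathscr E(0)\in\mathscr S$. Using also the estimate of $Z$, we get
\[
\|\mathscr E(F_1)-\mathscr E(F_2)\|_{\mathscr S}^2\le C\lambda^{-1}\|F_1-F_2\|_{\mathscr S}^2 .
\]
So $\mathscr E$ has a fixed point for large $\lambda$. Then $(y,Y)=(\eta y^0+w,\eta Y^0+Z)$ solves (\ref{bw}) with the control $h$, and $y(0)=0$.
\end{proof}

Finally, if condition (c) of Theorem \ref{main} holds, then $\CC^{\alpha,\beta}$ is contained in $\CC^{0,1}$ or in $\CC^{1/3,1/4}$. Theorem \ref{pos} gives (a) and (b), which completes the proof of Theorem \ref{main}.

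\end{document}
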